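# NEITHER MONOTONIC NOR COMPLETE: THE EXACT EXPRESSIVE CAPACITY OF TRAP-FREE MIXING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value decomposition trains a team of agents through a joint Q value function, which is mixed from local ones under the Individual-Global-Max (IGM) constraint. Mixing functions have grown from linear to monotonic to completely expressive, yet even complete ones can fail to learn the optimal action. This paper determines the capacity needed to rule out such failures. Call a mixing function *trap-free* if the optimal action and its value can always be approached without crossing a loss barrier, for every game with a single pure Nash equilibrium, every data distribution and every initialization. Firstly, we prove that all trap-free mixing functions have the same capacity. Up to closure, they represent exactly the payoff tables whose superlevel sets are connected under unilateral deviations. Any smaller capacity creates traps, and so does any larger one. Secondly, we construct a trap-free mixing function from shortest paths. Finally, we extend both results to agent groups, where complete capacity can be trap-free if and only if every two agents share a group.

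## 1 INTRODUCTION

In cooperative Multi-Agent Reinforcement Learning (MARL), agents are commonly trained together and then act separately. Value decomposition gives each agent a local Q function and fits a mixture of these functions to a Temporal Difference (TD) target. The IGM constraint requires the locally greedy actions to maximize the mixture (Son et al., 2019). The Linear Mixing Function (LMF) of VDN (Sunehag et al., 2017) and the Strictly Monotonic Mixing Function (SMMF) of QMIX (Rashid et al., 2020b) satisfy it, but represent few targets. Later designs therefore aim to represent every target (Wang et al., 2020b; Baisero et al., 2025).

Anonymous (n.d.) obtains complete capacity with Mixing for Unbounded Difference (MUD), and observes that training may leave this capacity unused. Fitting the other action-values can keep the optimal one from being fitted, an effect named Optimal Representational Interference (ORI) in that work. Ye et al. (2022) prove that every complete value decomposition can converge to a suboptimal policy on some task. Thus failures are known at both ends of the scale. This leaves two questions: (1) Which capacities allow the optimal action-value to be learned however the other action-values are weighted? (2) Does any mixing function achieve this?

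In section 3, we prove that only one capacity is possible, namely the class of *unimodal* games. It lies strictly between the monotonic and the complete class. The result holds for every architecture and every number of parameters, and it uses only games with a single equilibrium. In section 4.1, we attain this capacity by adding a shortest-path stage to MUD. In section 4.2, we train the resulting function one action-value at a time and prove convergence in sequential tasks. In section 4.3, we show that the capacity is set by the rule that selects greedy actions, and identify the group structures for which it is complete.

This paper makes three contributions: (1) matching upper and lower bounds on the capacity of every trap-free mixing function; (2) an explicit trap-free mixing function; (3) a necessary and sufficient condition on agent groups for complete capacity to be compatible with the absence of traps.

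## 2 PRELIMINARY

### 2.1 MMDP

We consider a finite, fully observable Multi-agent Markov Decision Process (MMDP) $\langle \mathcal S,\mathcal U,\mathcal P,r,n,\gamma\rangle$ with $\gamma\in[0,1)$. There are $n\ge2$ agents, each with at least two actions. Let $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_n$ and $N=|\mathcal U|$.

At a fixed state, a frozen TD target is a table $\mathcal Q\in\mathbb R^{\mathcal U}$. We call any such table a *game*, and omit the state until Theorem 4.3. Write $\operatorname{osc}(\mathcal Q)=\max\mathcal Q-\min\mathcal Q$. Distances between games are in the supremum norm.

Two joint actions are *neighbors*, written $u\sim u'$, if they differ in exactly one agent. This defines a connected graph $H$ on $\mathcal U$. A set $K\subseteq\mathcal U$ is *connected* if it is empty or induces a connected subgraph. Its boundary $\partial K$ consists of the actions outside $K$ with a neighbor in $K$.

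An action is an *equilibrium* of $\mathcal Q$ if no neighbor has a larger payoff, and a *strict* equilibrium if every neighbor has a smaller one. A game is *simple* if it has exactly one equilibrium, which is then its optimal action $u^*$.

### 2.2 Value Decomposition

Let $q=(Q_1,\dots,Q_n)$ collect the local Q values. Define the difference to the greedy value, and the set of greedy actions, by

$$d_q(u)=\sum_{a=1}^n\big(\max Q_a-Q_a(u_a)\big),\qquad G(q)=\{u:d_q(u)=0\}. \tag{1}$$

The map $q\mapsto d_q$ is continuous and nonnegative. We use two further facts, verified in Appendix G.

- **(S1)** Every $G(q)$ is nonempty and connected.
- **(S2)** For every nonempty connected $K$, the set $\{q:G(q)\subseteq K\}$ is nonempty and path-connected.

**IGM.** A *mixing function* consists of a topological space of parameters $\theta$, a continuous map $\theta\mapsto q(\theta)$, and a map $\theta\mapsto F_\theta\in\mathbb R^{\mathcal U}$ giving the joint Q values. Writing $G(\theta)=G(q(\theta))$, we require

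$$G(\theta)\subseteq\arg\max F_\theta\quad\text{for all }\theta. \tag{2}$$

This is the form of IGM used by Ye et al. (2022) and Tao et al. (2026). Nothing else is assumed about the architecture.

**Capacity.** The *capacity* $\mathcal C$ is the closure of the set of all tables $F_\theta$. It is *complete* if $\mathcal C=\mathbb R^{\mathcal U}$.

**Valleys.** A data distribution is a positive weight function $\mu$ on $\mathcal U$, whose normalization is immaterial. Its *skew* is $\max\mu/\min\mu$. The training loss is

$$L(\theta)=\sum_u\mu(u)\big(F_\theta(u)-\mathcal Q(u)\big)^2. \tag{3}$$

A *valley at level $c$* is a path component of $\{\theta:L(\theta)<c\}$. A *descent path* is a continuous parameter path along which $L$ does not increase. Gradient flow is an example, with any preconditioner or choice of learning rates. A descent path never leaves a valley in which it starts.

## 3 EXPRESSIVE CAPACITY OF TRAP-FREE MIXING FUNCTIONS

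We formalize a persistent form of ORI as a valley in which the optimal action-value cannot be learned. We then ask which capacities exclude such valleys.

### 3.1 Unimodal Games: the Only Trap-Free Capacity

**Definition 3.1.** Given a simple game $\mathcal Q$ and a data distribution, a valley is a *trap* if, for some $\eta>0$, it contains no $\theta$ with

$$u^*\in G(\theta)\quad\text{and}\quad|F_\theta(u^*)-\mathcal Q(u^*)|<\eta.$$

A mixing function is *$\kappa$-trap-free* if no simple game has a trap under a data distribution of skew at most $\kappa$. It is *trap-free* if this holds for every $\kappa\ge1$.

The definition asks for accuracy at one action only. It also ignores every game with a suboptimal equilibrium.

Call a game $F$ *unimodal* if $\{u:F(u)\ge\lambda\}$ is connected for every $\lambda$, and let $\mathsf{Uni}$ be the set of unimodal games. An ordering $u^1,\dots,u^N$ of $\mathcal U$ is *connected* if every action after the first has an earlier neighbor.

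**Property 3.2.** *The set $\mathsf{Uni}$ is closed and contains all simple games. The following are equivalent: (i) $F$ is unimodal; (ii) $F$ is non-increasing along some connected ordering; (iii) $F$ is a limit of simple games with distinct payoffs. The ordering in (ii) can start at any maximizer of $F$.*

The proof is given in Appendix A. Our main result is the following.

**Theorem 3.3.** *Trap-free mixing functions exist, and **every** trap-free mixing function has capacity **exactly** $\mathsf{Uni}$. More precisely, the capacity $\mathcal C$ of a $\kappa$-trap-free mixing function satisfies:*

*(a) for every $F\in\mathcal C$,*
$$\operatorname{dist}(F,\mathsf{Uni})\le\sqrt{2N/\kappa}\;\operatorname{osc}(F);$$

*(b) for every $\mathcal Q\in\mathsf{Uni}$ and every $F_0\in\mathcal C$,*
$$\operatorname{dist}(\mathcal Q,\mathcal C)\le\sqrt{N/\kappa}\;\big(\operatorname{osc}(\mathcal Q)+\|F_0-\min\mathcal Q\|_\infty\big).$$

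Parts (a) and (b) are proved in Appendix B. Letting $\kappa\to\infty$ gives $\mathcal C=\mathsf{Uni}$. Existence is part of Theorem 4.2.

The two bounds have different causes. For (a), suppose the joint Q function has a second peak away from the greedy action. If the data confirm that peak and the low values around it, then IGM prevents the greedy action from crossing those values. Every parameter that represents a non-unimodal table therefore lies in a trap for some target.

For (b), we truncate a target from above and raise the truncation one action at a time. Trap-freeness lets each new top value be fitted without losing the earlier ones, until the whole table is fitted.

### 3.2 Discussions

**LMF and SMMF have too little capacity.** Under monotonic mixing, moving one agent to its greedy action never lowers the joint value, so every represented table is unimodal. However, an agent's strict preference between two actions cannot be reversed by its teammates. Such a reversal occurs in the unimodal game $[[3,2],[0,1]]$, which can be padded with zeros to any size. Hence these capacities are strictly smaller than $\mathsf{Uni}$.

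**Complete mixing functions have too much capacity.** The indicator of two non-neighboring actions is not unimodal, so Theorem 3.3 excludes complete capacity. In this case traps are abundant even under uniform data.

**Proposition 3.4.** *Suppose the capacity is complete. Let $\mathcal Q(u)$ be the number of agents whose actions agree with a fixed $u^*$. If $g$ differs from $u^*$ in at least three agents and $\mu(g)\le\mu(u^*)$, then some valley has $g$ as its only greedy action throughout.*

This game is linearly factorizable, and LMF fits it by convex least squares. Under uniform data, a complete mixing function has a trap at all but polynomially many of the joint actions.

**The restriction to simple games is needed.** The following applies to every trap-free mixing function, since linearly factorizable games are unimodal.

**Proposition 3.5.** *Suppose the capacity contains that of LMF. If $g$ is a strict equilibrium of a game, then under some data distribution there is a valley that has $g$ as its only greedy action throughout.*

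Both propositions are proved in Appendix C.

**The data need not be more skewed than usual.** The proof of Theorem 3.3 uses only distributions with two weight levels. With $m$ actions per agent, independent $\epsilon$-greedy exploration has skew at least $N((1-\epsilon)/\epsilon)^n$. Trap-freeness up to this skew already gives $\sqrt{N/\kappa}\le(\epsilon/(1-\epsilon))^{n/2}$, which is exponentially small for $\epsilon<1/2$.

**Asking only for the right action changes little.** Suppose we drop the accuracy requirement, and ask instead that each valley contain a parameter at which $u^*$ is the unique maximizer of $F_\theta$. Then the strict rankings represented by the mixing function are exactly the connected orderings (Appendix B.4).

**Scope.** Stopped gradients, as used in QPLEX and in the stepped-gradient variant of MUD, need not produce descent paths. QTRAN and WQMIX (Rashid et al., 2020a) optimize other objectives. Such methods can escape a trap of Eq. 3, but not by continuously decreasing Eq. 3 under IGM.

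**Related works.** The closest result is Theorem 4.2 of Ye et al. (2022), which treats complete function classes. Theorem 3.3 excludes every class except one and shows that this one is attained. Appendix H gives a detailed comparison.

## 4 MIXING FUNCTIONS WITH UNIMODAL CAPACITY

Theorem 3.3 prescribes the range of a trap-free mixing function. The parameterization must also avoid adding barriers of its own. Section 4.1 gives such a parameterization, and section 4.2 trains it.

### 4.1 Shortest-Path Mixing

With a linear first stage and no bias, MUD computes $V-w(u)\,d_q(u)$, where $V\in\mathbb R$ and $w\in[0,\infty)^{\mathcal U}$. We keep the free parameters $\theta=(q,V,w)$, but treat the rescaled difference as the cost of passing through an action:

$$F_\theta(u)=V-\min_{u=x_0\sim x_1\sim\cdots\sim x_l\in G(q)}\ \sum_{i=0}^{l}w(x_i)\,d_q(x_i). \tag{4}$$

Paths of length $l=0$ are allowed. We call Eq. 4 Shortest-Path Mixing (SPM). In SPM, $w(u)d_q(u)$ turns out to be the gain of the best unilateral deviation from $u$.

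**Property 4.1.** *SPM is continuous, satisfies IGM, and represents exactly $\mathsf{Uni}$. The parameters that represent a given table form a path-connected set. Every line segment in $\mathsf{Uni}$ that starts at $F_\theta$ is traced, with finitely many pauses, by a continuous parameter path starting at $\theta$.*

The proof is given in Appendix D. It allows us to describe training directly in terms of the joint Q values.

### 4.2 Training without Cross Interference

A *clipped update* at $u$ moves $F(u)$ toward $\mathcal Q(u)$ as far as possible without leaving $\mathsf{Uni}$ along the way. It changes no other joint Q value. By Property 4.1, it is realized by a descent path under every data distribution.

*Clipped fitting* sweeps repeatedly through $\mathcal U$ with these updates, in any order that begins with a greedy action $g_0$. It stops after a sweep with no change. It then selects, among the maximizers of $F$, an action $g$ with the largest target. Finally, it makes $g$ the only greedy action without changing $F$.

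**Theorem 4.2.** *Consider SPM with any game $\mathcal Q$, any data distribution and any initialization.*

*(a) Clipped fitting stops within $2N^2$ sweeps. Its final greedy action $g$ is an equilibrium of $\mathcal Q$, and $\max F=\mathcal Q(g)\ge\mathcal Q(g_0)$.*

*(b) If $\mathcal Q$ is unimodal, clipped fitting ends at $F=\mathcal Q$. In particular, SPM is trap-free.*

*(c) If no descent path from $\theta$ lowers the loss, then every $g\in G(\theta)$ is an equilibrium and $F_\theta(g)=\mathcal Q(g)$.*

The proof is given in Appendix E. Anonymous (n.d.) shows that LMF gives an unbiased sarsa target under on-policy data. Parts (a) and (c) are a counterpart for Q-learning under arbitrary data: the bootstrapped value is exactly the target of the selected action, even if the game cannot be represented.

**Theorem 4.3.** *In any MMDP, give each state its own SPM parameters, initialized arbitrarily. At iteration $k$, let $V_k(s)$ be the largest joint Q value at $s$, and let $\pi_k(s)$ be a greedy action. At every state, apply clipped fitting from $\pi_k(s)$ to the target*
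$$r(s,u)+\gamma\sum_{s'}\mathcal P(s'|s,u)V_k(s').$$
*Then $V_k$ converges. For all large $k$, the limit is the value function of $\pi_k$, and $\pi_k$ is a Markov perfect equilibrium: no agent can raise the value of any state by changing only its own policy.*

The proof is given in Appendix F. By contrast, fitted Q-iteration with LMF can diverge (Wang et al., 2020a).

These results have two limitations. Firstly, the descent paths contain stretches of constant loss, so we do not prove that plain gradient descent follows them. Secondly, SPM has $N$ weights per state. This size is unavoidable for trap-free semi-algebraic architectures, such as ReLU networks. With fewer than $N$ real parameters, their capacity has dimension less than $N$, whereas $\mathsf{Uni}$ has nonempty interior.

### 4.3 Recovering Complete Capacity

The graph $H$ comes from the greedy rule in Eq. 1, so no mixing stage can alter it. We now consider two other greedy rules.

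**Agent groups.** Let $I_1,\dots,I_k$ be possibly overlapping groups that cover the agents, as in coordination graphs (Böhmer et al., 2020) and the decompositions of Anonymous (n.d.). Let $q$ consist of one table $Q_i$ per group, and put
$$f_q(u)=\sum_iQ_i(u_{I_i}),\qquad d_q=\max f_q-f_q.$$
Link two agents if they share a group. Two distinct joint actions are now neighbors if the agents on which they differ induce a connected graph under these links.

**Two switched copies.** Let $q=(q^1,q^2,z)$ consist of two sets of local Q values and a scalar known to all agents. Put
$$d_q=\min\{d_{q^1}+\max(-z,0),\ d_{q^2}+\max(z,0)\}.$$
All distinct joint actions are now neighbors.

**Theorem 4.4.** *Theorems 3.3 and 4.2 hold for both rules, with equilibria, simple games and $\mathsf{Uni}$ defined by the new graph $H$. A trap-free mixing function with complete capacity exists if and only if $H$ is complete. For agent groups, this holds **if and only if** every two agents share a group. For two switched copies, it always holds.*

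The proof is given in Appendix G. When $H$ is complete, Eq. 4 reduces to $V-w(u)d_q(u)$, and every game can be fitted exactly along a descent path from every initialization.

## 5 EXAMPLES

We give three examples that can be checked by hand. Losses use $\mu\equiv1$, and the minimizations follow Appendix C.1.

**A game beyond SMMF.** SPM represents $[[3,2],[0,1]]$ with greedy action $(1,1)$, $V=3$ and costs $w\,d_q=[[0,1],[3,1]]$. The cheapest path from $(2,2)$ passes through $(1,2)$ and costs $2$.

**A trap at the worst action.** Three agents choose from $\{0,1\}$, and the payoff is the number of ones. With greedy action $(0,0,0)$, the best complete fit caps all values at $9/5$ and has loss $24/5$. The greedy action can change only by tying with a neighbor. The best such fit has cap $5/3$ and the larger loss $16/3$.

**The matrix game of Anonymous (n.d.).** Consider $[[8,-12,-12],[-12,0,0],[-12,0,6]]$ with greedy action $(3,3)$. The best complete fit assigns $7$ to both $(1,1)$ and $(3,3)$ and has loss $2$. Any continuous change of the greedy action passes through a loss of at least $104/3$.

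## 6 CONCLUSIONS

We have studied how the capacity of a mixing function constrains its training, with three findings. (1) Every trap-free mixing function has the unimodal games as its capacity, so both monotonic and complete mixing create traps. (2) Shortest-path mixing attains this capacity without traps, and clipped fitting with it converges to an equilibrium in every MMDP. (3) Complete capacity without traps requires a different greedy rule. Partial observability and the convergence of plain gradient descent for SPM remain open.

## REFERENCES

Anonymous. Towards completely expressive capacity of mixed multi-agent Q value function. Manuscript under double-blind review, n.d.

A. Baisero, R. Bhati, S. Liu, A. Pillai, and C. Amato. Fixing incomplete value function decomposition for multi-agent reinforcement learning. *arXiv:2505.10484*, 2025.

F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36, 1986.

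D. Bertsekas. Multiagent value iteration algorithms in dynamic programming and reinforcement learning. *Results in Control and Optimization*, 1, 2020.

W. Böhmer, V. Kurin, and S. Whiteson. Deep coordination graphs. In *ICML*, 2020.

C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. In *ICLR*, 2017.

P. L. Hammer, B. Simeone, T. M. Liebling, and D. de Werra. From linear separability to unimodality: A hierarchy of pseudo-Boolean functions. *SIAM Journal on Discrete Mathematics*, 1, 1988.

Y. Jo, S. Lee, and S. Han. Retaining suboptimal actions to follow shifting optima in multi-agent reinforcement learning. *arXiv:2602.17062*, 2026.

A. Mahajan, T. Rashid, M. Samvelyan, and S. Whiteson. MAVEN: Multi-agent variational exploration. In *NeurIPS*, 2019.

F. Meyer. Topographic distance and watershed lines. *Signal Processing*, 38, 1994.

T. Rashid, G. Farquhar, B. Peng, and S. Whiteson. Weighted QMIX: Expanding monotonic value function factorisation for deep multi-agent reinforcement learning. In *NeurIPS*, 2020a.

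T. Rashid, M. Samvelyan, C. Schroeder de Witt, G. Farquhar, J. Foerster, and S. Whiteson. Monotonic value function factorisation for deep multi-agent reinforcement learning. *JMLR*, 21, 2020b.

K. Son, D. Kim, W. J. Kang, D. E. Hostallero, and Y. Yi. QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning. In *ICML*, 2019.

P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. *arXiv:1706.05296*, 2017.

L. Tao, Y. Wang, H. Jing, J. Fu, M. Kang, S. Chen, and N. Zheng. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. *arXiv:2604.05297*, 2026.

L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

L. Vincent. Morphological grayscale reconstruction in image analysis: Applications and efficient algorithms. *IEEE Transactions on Image Processing*, 2, 1993.

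L. Wan, Z. Liu, X. Chen, H. Wang, and X. Lan. Greedy-based value representation for optimal coordination in multi-agent reinforcement learning. *arXiv:2112.04454*, 2021.

J. Wang, Z. Ren, B. Han, J. Ye, and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *arXiv:2006.00587*, 2020a.

J. Wang, Z. Ren, T. Liu, Y. Yu, and C. Zhang. QPLEX: Duplex dueling multi-agent Q-learning. *arXiv:2008.01062*, 2020b.

J. Ye, C. Li, J. Wang, and C. Zhang. Towards global optimality in cooperative MARL with the transformation and distillation framework. *arXiv:2207.11143*, 2022.

## A PROOF OF PROPERTY 3.2

*Proof.* Assume (i), and start an ordering at any maximizer. Suppose a proper prefix has been chosen, and no remaining value exceeds a value in the prefix. Let $\lambda$ be the largest remaining value. The set $\{F\ge\lambda\}$ is connected and strictly contains the prefix. Hence some remaining action of value $\lambda$ has a neighbor in the prefix. Appending it and repeating proves (ii).

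Conversely, under (ii) every superlevel set is a prefix and is therefore connected. Thus $\mathsf{Uni}$ is the union of the finitely many closed cones $\{F(u^1)\ge\cdots\ge F(u^N)\}$ over connected orderings, and it is closed.

Under (ii), subtracting $j\varepsilon$ from $F(u^j)$ gives a simple game with distinct payoffs for every $\varepsilon>0$. This proves (iii).

In a simple game, every action other than $u^*$ has a better neighbor, and hence an increasing path to $u^*$. So simple games are unimodal. By closedness, (iii) implies (i). □

## B PROOF OF THEOREM 3.3

For a connected set $K$, let $\ell_K$ denote graph distance in the subgraph induced by $K$.

### B.1 Walls

**Lemma B.1.** *Let $S\subset\mathcal U$, $x\notin S$ and $\delta>0$. Suppose $\mu=1$ on $S\cup\{x\}$, and $\mathcal Q(u)\le\mathcal Q(x)-\delta$ for all $u\in S$. Then, throughout a valley at level $\delta^2/2$, all greedy actions lie in a single component of $H-S$.*

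*Proof.* If $u\in S$ is greedy at $\theta$, then $F_\theta(u)\ge F_\theta(x)$ by IGM. Hence
$$\big(F_\theta(u)-\mathcal Q(u)\big)+\big(\mathcal Q(x)-F_\theta(x)\big)\ge\delta,$$
which gives $L(\theta)\ge\delta^2/2$. So $G(\theta)$ avoids $S$ in the valley. By (S1), it lies in one component of $H-S$.

For each component, the set of parameters with a greedy action in that component is closed, because $d_{q(\theta)}$ is continuous. These finitely many closed sets partition the valley. Since the valley is connected, only one of them meets it. □

Some designs break ties and enforce IGM only for the chosen greedy action, as the bias term of MUD does. The first paragraph of the proof still applies to the chosen action. For those designs, $S$ cannot be crossed by updates that keep the loss below $\delta^2/2$ and change one agent's chosen action at a time.

### B.2 Proof of the Upper Bound

*Proof.* By continuity of both sides of (a), it suffices to treat $F=F_\theta$. Fix $g\in G(\theta)$. Let $\hat F(u)$ be the maximum, over paths from $u$ to $g$, of the smallest value of $F$ on the path. Then $\hat F\le F$. Each nonempty set $\{\hat F\ge\lambda\}$ is the component of $g$ in $\{F\ge\lambda\}$, so $\hat F$ is unimodal.

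Let $\delta=\max(F-\hat F)$, attained at $x$. Suppose, for a contradiction, that
$$\delta^2>\frac{2N}{\kappa}\operatorname{osc}(F)^2. \tag{5}$$

Let $K$ be the component of $x$ in $\{F>\hat F(x)\}$, and let $S=\partial K$. Then $F\le\hat F(x)=F(x)-\delta$ on $S$. We have $g\notin K$ by the definition of $\hat F(x)$, and $g\notin S$ because $g$ maximizes $F$.

For $0<\varepsilon<\delta/N$, define
$$\mathcal Q(u)=\begin{cases}F(x)-\varepsilon\,\ell_K(u,x)&u\in K,\\ F(u)&u\in S,\\ \min F-\varepsilon\,\ell_{\mathcal U}(u,K\cup S)&\text{otherwise.}\end{cases}$$

Every $u\ne x$ has a better neighbor. For $u\in K$, step toward $x$ within $K$. For $u\in S$, step into $K$. For any other $u$, step toward $K\cup S$, which is first entered at $S$. Hence $\mathcal Q$ is simple with optimal action $x$.

Let $\mu=1$ on $S\cup\{x\}$ and $\mu=1/\kappa$ elsewhere. Since $F=\mathcal Q$ on $S\cup\{x\}$, Eq. 5 gives
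$$L(\theta)\le\frac N\kappa\big(\operatorname{osc}(F)+\varepsilon N\big)^2<\frac{\delta^2}{2}$$
for small $\varepsilon$.

The set $K$ is a component of $H-S$ that does not contain $g$. By Lemma B.1, $x$ is never greedy in the valley of $\theta$ at level $\delta^2/2$. This valley is a trap, a contradiction. Therefore $\|F-\hat F\|_\infty\le\sqrt{2N/\kappa}\operatorname{osc}(F)$. □

### B.3 Proof of the Lower Bound

*Proof.* By Property 3.2 and continuity of both sides of (b), assume that $\mathcal Q(u^1)>\cdots>\mathcal Q(u^N)$ along a connected ordering.

For $0\le j\le N$, let $T_j=\{u^1,\dots,u^j\}$. Let $\mu_j$ equal $1/\kappa$ on $T_j$ and $1$ elsewhere, and write $\|X\|_{(j)}^2=\sum_u\mu_j(u)X(u)^2$. For $j\ge1$, put
$$\mathcal Q^j=\min\{\mathcal Q,\mathcal Q(u^j)\},\qquad e_j=\inf_\theta\|F_\theta-\mathcal Q^j\|_{(j)}.$$

We claim that raising the weight of $u^j$ costs nothing:
$$\inf_\theta\|F_\theta-\mathcal Q^j\|_{(j-1)}\le e_j. \tag{6}$$

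Fix $\eta>0$. Obtain $\mathcal Q'$ from $\mathcal Q^j$ by subtracting $\varepsilon\,\ell_{T_j}(u,u^j)$ at each $u\in T_j$. Choose $\varepsilon>0$ so small that $\|\mathcal Q'-\mathcal Q^j\|_{(0)}<\eta$ and all values on $T_j$ still exceed all values outside it.

Each action of $T_j\setminus\{u^j\}$ then has a better neighbor in $T_j$. Each action outside $T_j$ has an earlier neighbor, which is better. So $\mathcal Q'$ is simple with optimal action $u^j$.

For the target $\mathcal Q'$ and the weights $\mu_j$, there is a valley at level $(e_j+2\eta)^2$. It is not a trap, so it contains a parameter $\theta$ with
$$\|F_\theta-\mathcal Q'\|_{(j)}<e_j+2\eta,\qquad|F_\theta(u^j)-\mathcal Q'(u^j)|<\eta.$$
The weights $\mu_{j-1}$ and $\mu_j$ can differ only at $u^j$, where $\mu_{j-1}=1$. Hence $\|F_\theta-\mathcal Q^j\|_{(j-1)}<e_j+4\eta$. This proves Eq. 6.

For $j\ge2$, the difference $\mathcal Q^{j-1}-\mathcal Q^j$ equals $\mathcal Q(u^{j-1})-\mathcal Q(u^j)$ on $T_{j-1}$ and vanishes elsewhere. By Eq. 6 and the triangle inequality,
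$$e_{j-1}\le e_j+\sqrt{N/\kappa}\,\big(\mathcal Q(u^{j-1})-\mathcal Q(u^j)\big).$$
Also $e_N\le\sqrt{N/\kappa}\,\|F_0-\min\mathcal Q\|_\infty$. Summing gives
$$e_1\le\sqrt{N/\kappa}\,\big(\operatorname{osc}(\mathcal Q)+\|F_0-\min\mathcal Q\|_\infty\big).$$

Finally, $\mathcal Q^1=\mathcal Q$, and $\|\cdot\|_{(0)}$ dominates the supremum norm. Eq. 6 with $j=1$ yields $\operatorname{dist}(\mathcal Q,\mathcal C)\le e_1$. □

### B.4 The Version without Value Accuracy

Assume that, for every simple game and data distribution, every valley contains a parameter at which $u^*$ is the unique maximizer of $F_\theta$. We show that the represented strict rankings are exactly the connected orderings.

*Proof.* A unique maximizer is greedy by IGM. So Appendix B.2 still applies, and every represented strict ranking is connected.

Conversely, fix a connected ordering. Suppose a represented table $F$ satisfies $F(u^{j+1})>\cdots>F(u^N)$, a condition that is vacuous for $j=N$. Let the target equal $F$ outside $T_j$, and equal $\max F+N-\ell_{T_j}(u,u^j)$ on $T_j$. It is simple with optimal action $u^j$.

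Choose $c>0$ so that errors below $\sqrt c$ preserve the assumed strict inequalities. Use the weights $\mu_j$, with $\kappa$ so large that $F$ has loss below $c$. Its valley contains a table that keeps those inequalities and has $u^j$ as its unique maximizer. Downward induction on $j$ completes the proof. □

## C PROOFS OF PROPOSITIONS 3.4 AND 3.5

### C.1 Proof of Proposition 3.4

*Proof.* Regard $L$ as a function of the table, and minimize it over the cone $C=\{F:F(g)=\max F\}$. Given $F(g)=v$, the best choice at each $u\ne g$ is $\min\{\mathcal Q(u),v\}$. The resulting loss has derivative $2\varphi(v)$, where
$$\varphi(v)=\mu(g)\big(v-\mathcal Q(g)\big)-\sum_{u\ne g}\mu(u)\max\{\mathcal Q(u)-v,0\}.$$
This function is strictly increasing. Its root $v^*$ determines the unique minimizer $P\in C$.

The best neighbor of $g$ has payoff $\beta=\mathcal Q(g)+1$, and $\mathcal Q(u^*)-\beta\ge2$. Thus $\varphi(\beta)\le\mu(g)-2\mu(u^*)<0$, so $v^*>\beta$. It follows that $P$ lies outside the closed set
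$$B=\{F\in C:F(u)=F(g)\text{ for some }u\sim g\}.$$

Since $L$ is coercive, we may choose $c$ with $L(P)<c<\min_BL$. By completeness, some $F_\theta$ has loss below $c$ and unique maximizer $g$. Then $G(\theta)=\{g\}$.

Consider the valley of $\theta$ at level $c$. The subset on which $g$ is greedy is closed in the valley. On this subset $g$ is the only greedy action, since otherwise (S1) and IGM would put the table in $B$. Hence the subset is also open, and it is the whole valley. □

### C.2 Proof of Proposition 3.5

*Proof.* The linearly factorizable table
$$A(u)=\mathcal Q(g)+\sum_a\big(\mathcal Q(u_a,g_{\setminus a})-\mathcal Q(g)\big)$$
agrees with $\mathcal Q$ at $g$ and on $S=\partial\{g\}$. Its unique maximizer is $g$.

Put $\delta=\mathcal Q(g)-\max_S\mathcal Q>0$. Give weight $1$ to $S\cup\{g\}$ and a sufficiently small weight to all other actions. Any $F_\theta$ close enough to $A$ then has greedy action $g$ and loss below $\delta^2/2$. Since $\{g\}$ is a component of $H-S$, Lemma B.1 with $x=g$ proves the claim. □

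## D PROOF OF PROPERTY 4.1

*Proof.* Write $c=w\,d_q$ and $D=V-F_\theta$. Then $D\ge0$, and $D=0$ on $G(q)$, so IGM holds.

The cost $c$ vanishes on the connected set $G(q)$. Therefore the paths in Eq. 4 may all be required to end at any one $g\in G(q)$. On the closed set of parameters where $g$ is greedy, $D$ is thus a minimum of finitely many continuous functions. Finitely many such sets cover the parameter space, so SPM is continuous.

**Representation.** For a table $F$, let
$$c_F(u)=\max\Big\{0,\ \max_{u'\sim u}F(u')-F(u)\Big\}.$$
We show that $F_\theta=F$ if and only if
$$F\in\mathsf{Uni},\qquad V=\max F,\qquad G(q)\subseteq\arg\max F,\qquad w\,d_q=c_F. \tag{7}$$

Suppose $F_\theta=F$. A nonempty sublevel set of $D$ contains $G(q)$ and a cheapest path from each of its members to $G(q)$. It is therefore connected, and $F$ is unimodal. For $u\notin G(q)$, we have $D(u)=c(u)+\min_{u'\sim u}D(u')$, which gives $c(u)=c_F(u)$. On $G(q)$, both costs vanish. The other two conditions were shown above.

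Conversely, assume Eq. 7. Along any path, $c(x_i)\ge F(x_{i+1})-F(x_i)$, so $D(u)\ge V-F(u)$. Take a connected ordering along which $F$ is non-increasing, starting at some $g\in G(q)$. From $u$, repeatedly step to the earliest neighbor in this ordering until $g$ is reached. Each step goes to an earlier action, which has the largest value among the neighbors. Each inequality above is then an equality, so $D(u)=V-F(u)$.

For $F\in\mathsf{Uni}$ with maximizer $g$, use (S2) to fix $q^g$ with $G(q^g)=\{g\}$. Eq. 7 is satisfied by
$$q=q^g,\qquad V=F(g),\qquad w(g)=0,\qquad w(u)=c_F(u)/d_{q^g}(u)\ \text{ for }u\ne g. \tag{8}$$
Hence SPM represents exactly $\mathsf{Uni}$.

**Parameters representing one table.** Let $K=\arg\max F$, which is connected. On $K$ we have $w\,d_q=0$, so $w$ can be shrunk to zero there without changing $F$. By (S2), $q$ can then be moved to any other $q'$ with $G(q')\subseteq K$, keeping the greedy set inside $K$. During this motion $d_q>0$ outside $K$. Setting $w=c_F/d_q$ there is continuous and preserves Eq. 7. Thus the parameters representing $F$ form a path-connected set.

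**Segments.** A segment in $\mathsf{Uni}$ splits into finitely many closed pieces, on each of which some fixed $g$ is a maximizer. Eq. 8 traces each piece continuously. The preceding paragraph joins $\theta$ to the first piece, and each piece to the next, without changing the table. □

## E PROOF OF THEOREM 4.2

*Proof.* Let $F$ be unimodal. We use two sufficient conditions for a clipped update at $u$ to change $F$.

- **(R)** $F(u)<\mathcal Q(u)$, and $u$ either maximizes $F$ or has a neighbor of larger value.
- **(L)** $F(u)>\mathcal Q(u)$, and $\{F\ge F(u)\}\setminus\{u\}$ is connected.

Under (R), a small increase creates at most one new superlevel set, namely $\{F>F(u)\}\cup\{u\}$, which is connected. Under (L), the only possible new superlevel set after a small decrease is the one stated.

**Part (a).** The set $\mathsf{Uni}$ is closed, and membership in it depends only on the weak ordering of the entries. An update that changes an entry therefore stops at its target or at the value of another entry. So all entries remain among the at most $2N$ values of the initial table and the target. Each entry moves monotonically, so there are fewer than $2N^2$ changes. This bounds the number of sweeps.

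Let $F$ be the final table, $t=\max F$ and $K=\arg\max F$. Neither (R) nor (L) holds anywhere. Since (R) fails, $\mathcal Q\le F\le t$ on $K\cup\partial K$. The connected set $K$ has a member whose removal leaves it connected. Since (L) fails, that member has target $t$. Therefore the selected action $g$ has $\mathcal Q(g)=t$ and is an equilibrium. By Eq. 8 and Property 4.1, it can be made the only greedy action.

If the initial value of $g_0$ is below its target, the first update raises it all the way, because raising a maximizer preserves unimodality. Otherwise it starts at or above its target. No update overshoots, so $t\ge F(g_0)\ge\mathcal Q(g_0)$ in both cases.

**Part (b).** Let $\mathcal Q$ be unimodal, and suppose first that $F(u)<\mathcal Q(u)$ for some $u$. Then $u\notin K$, so $\lambda=\min\{\mathcal Q(u),t\}$ exceeds $F(u)$. The connected set $\{\mathcal Q\ge\lambda\}$ contains a path from $g$ to $u$. The first action on this path with $F<\lambda$ satisfies (R), a contradiction. Hence $F\ge\mathcal Q$.

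Suppose next that $F(u)>\mathcal Q(u)$ for some $u$, and put
$$\lambda=F(u),\qquad A=\{F\ge\lambda\},\qquad B=\{\mathcal Q\ge\lambda\}\cup\{F>\lambda\}.$$
Then $B\subseteq A$ and $u\in A\setminus B$. Both sets in the definition of $B$ are connected. The first contains $g$, and the second is empty or contains $g$. So $B$ is nonempty and connected.

Choose $v\in A$ farthest from $B$ in the subgraph induced by $A$. Then $v\notin B$, so $F(v)=\lambda>\mathcal Q(v)$. Every other member of $A$ has a shortest path to $B$ that avoids $v$. Thus $A\setminus\{v\}$ is connected, and $v$ satisfies (L), a contradiction. Hence $F=\mathcal Q$.

Simple games are unimodal, and clipped fitting follows a descent path. Every valley of a simple game therefore contains a parameter with $F_\theta=\mathcal Q$. At this parameter $u^*$ is greedy by IGM, so SPM is trap-free.

**Part (c).** Let $F=F_\theta$, with $t$ and $K$ as above. By Property 4.1, no segment in $\mathsf{Uni}$ starting at $F$ has strictly decreasing loss. So (R) fails everywhere, and $\mathcal Q\le t$ on $K\cup\partial K$.

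Lowering all entries of $K$ by the same small amount preserves unimodality. If some member of $K$ had target below $t$, this motion would have negative loss derivative. Hence $\mathcal Q=t$ on $K$, which proves the claim. □

**IGM with equality.** Restricting SPM to $w>0$ gives $G(\theta)=\arg\max F_\theta$. This restriction is still trap-free. Along the path in part (b), replace $w$ by $\max\{w,\varepsilon\}$. For small $\varepsilon$, the starting point is unchanged. By uniform continuity on compact sets, the new path stays below the level of the valley and ends arbitrarily close to $\mathcal Q$, with the same greedy action.

## F PROOF OF THEOREM 4.3

*Proof.* For a deterministic policy $\pi$, write $T_\pi V=r_\pi+\gamma\mathcal P_\pi V$. Theorem 4.2(a) gives
$$V_{k+1}=T_{\pi_{k+1}}V_k\ge T_{\pi_k}V_k.$$
The equality shows that $(V_k)$ is bounded. For $k\ge1$, subtracting $V_k=T_{\pi_k}V_{k-1}$ gives
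$$V_{k+1}-V_k\ge\gamma\mathcal P_{\pi_k}(V_k-V_{k-1}).$$
With $b=\|V_1-V_0\|_\infty$, induction yields $V_{k+1}-V_k\ge-\gamma^kb$. The sequence $V_k-\gamma^kb/(1-\gamma)$ is thus bounded and non-decreasing. Hence $V_k$ converges to some $V$.

There are finitely many deterministic policies, so for large $k$ each $\pi_k$ occurs infinitely often. Let $\pi$ be such a policy, and take limits along the indices with $\pi_{k+1}=\pi$. We obtain $V=T_\pi V$, so $V$ is the value function of $\pi$.

The equilibrium inequalities of Theorem 4.2(a) also pass to the limit. Thus, for every state $s$ and every $u\sim\pi(s)$,
$$V(s)\ge r(s,u)+\gamma\sum_{s'}\mathcal P(s'|s,u)V(s').$$
Therefore $V$ solves the Bellman optimality equation of the MDP faced by any one agent when the others follow $\pi$. □

## G PROOF OF THEOREM 4.4

*Proof.* Appendices A, B, D and E use only the connectedness of $H$, the continuity and nonnegativity of $d_q$, and (S1) and (S2). Both new graphs contain the original one, so they are connected. It remains to verify (S1) and (S2). Eq. 1 is the special case of singleton groups.

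**Agent groups.** Let $u,u'\in G(q)$. Split the agents on which they differ into linked components. No group meets two components, so the changes in $f_q$ caused by switching components from $u$ to $u'$ add up. Each change is nonpositive, and their sum is zero, so all are zero. Switching one component at a time gives a path within $G(q)$. This proves (S1).

Let $B$ be a single action or a pair of neighbors. Define $q^B$ by letting $Q_i$ equal $1$ on the restrictions to $I_i$ of members of $B$, and $0$ elsewhere. A greedy action must match a member of $B$ on every group. If $B$ is a pair, any two linked agents on which its members differ must follow the same member. These agents induce a connected graph, so $G(q^B)=B$.

If $G(q)\cap G(q')\ne\emptyset$, then the greedy set on the open segment from $q$ to $q'$ equals this intersection. Within $\{q:G(q)\subseteq K\}$, we can therefore join any $q$ to some $q^{\{u\}}$. For neighbors $u,u'\in K$, we can join $q^{\{u\}}$ to $q^{\{u'\}}$ through $q^{\{u,u'\}}$. This proves (S2).

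**Two switched copies.** The greedy set is $G(q^1)$ for $z>0$, $G(q^2)$ for $z<0$, and their union for $z=0$. (S1) is immediate.

For (S2), fix $u\in K$ and local Q values $p$ with $G(p)=\{u\}$. Start from any point whose greedy set lies in $K$. If $z<0$, first move $q^1$ to $p$. Then move $z$ to $1$, move $q^2$ to $p$, move $z$ to $-1$, and move $q^1$ to $p$. The greedy set stays in $K$, and the path ends at $(p,p,-1)$.

**Completeness.** If $H$ is complete, every game is unimodal. Otherwise, the indicator of two non-neighbors is not unimodal. By Theorem 3.3, a complete trap-free mixing function exists exactly when $H$ is complete.

If every two agents share a group, every nonempty set of agents induces a connected graph, so $H$ is complete. If two agents share no group, joint actions that differ in exactly those two agents are not neighbors. □

## H RELATED WORKS

### H.1 Failures of Value Decomposition

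Ye et al. (2022, Theorem 4.2) prove that, for any value decomposition with a complete function class, some tasks and initializations lead to a suboptimal policy. They attribute the obstruction to IGM, and Proposition 3.4 sharpens their observation. Our work differs from theirs in three respects:

1. Theorem 3.3(a) does not assume completeness. One represented non-unimodal table suffices for a trap, and the target has a single equilibrium.
2. Theorem 3.3(b) gives a matching lower bound on capacity.
3. Their remedy trains a sequential policy and distills it. Theorem 4.2 keeps independent local Q functions, IGM and the TD loss.

Wan et al. (2021) and Tao et al. (2026) analyze suboptimal stable points of particular methods, and address them by changing the targets or the training procedure. The notion of ORI and the rescaled difference in Eq. 4 come from Anonymous (n.d.). Closely related rescalings appear in QPLEX (Wang et al., 2020b) and QFIX (Baisero et al., 2025). Our proofs do not depend on the theorems of these works.

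Table 1: Mixing functions with independent local Q functions, under the loss in Eq. 3.

| Mixing function | Capacity | Relation to $\mathsf{Uni}$ | Trap-free |
|---|---|---|---|
| LMF (VDN) | linear | smaller | × |
| SMMF (QMIX) | monotonic | smaller | × |
| SPM (Eq. 4) | unimodal | equal | √ |
| QPLEX, QFIX, MUD without bias | complete | larger | × |

### H.2 Ideas from Other Works

The study of training through components of sublevel sets follows Freeman & Bruna (2017) and Venturi et al. (2019). Unimodal functions on product spaces are classical in discrete optimization (Hammer et al., 1988). The table $\hat F$ in Appendix B.2 is a morphological reconstruction (Vincent, 1993). Recovering a function from its steepest slopes by shortest paths is the idea behind topographic distance (Meyer, 1994).

The guarantee in Theorem 4.3 is of the same kind as that of agent-by-agent value iteration (Bertsekas, 2020). The neighbor relation for groups parallels adjacency in the cut polytope (Barahona & Mahjoub, 1986). Shared latent modes and multiple sets of value functions have been used by Mahajan et al. (2019) and Jo et al. (2026), respectively.
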